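\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amsfonts}

\def\theequation{\thesection.\arabic{equation}}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Global Minimization by Deterministic Non-Monotone Line Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Non-monotone line searches are often used in the hope of escaping poor local minimizers, but their theory only guarantees stationarity. We prove that they find near-global minimizers of objectives made of a smooth envelope and a fine ripple, such as functions of Griewank and Rastrigin type. The method is steepest descent with the Metropolis-based rule of Grapiglia and Sachs, with no injected noise. For strongly convex envelopes and sufficiently fine symmetric ripples, it succeeds from most starting points, with an iteration bound independent of the dimension and of the number of local minimizers. Such a guarantee holds if and only if the non-monotonicity sequence is not summable. We also treat nonconvex envelopes, show that the rule can fail on asymmetric ripples, and give a modified rule that needs no symmetry.
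\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Global Minimization by Deterministic Non-Monotone Line Searches}{Global Minimization by Deterministic Non-Monotone Line Searches}

\section{Introduction}

A non-monotone line search adds a nonnegative slack to the Armijo condition, so that the objective may increase from one iterate to the next \cite{GLL,SAC,ZHA}. The worst-case cost of reaching an approximate critical point with such methods is well understood \cite{CST,GS17,GS}. Grapiglia and Sachs \cite{GS} extended this theory to slacks that are not summable. Motivated by simulated annealing, they also proposed the Metropolis-based slack
\begin{equation}
\sigma\,(k+1)^{-\max\{\theta,\,f(x^{+})-f(x_{k})\}},
\label{eq:metro}
\end{equation}
where $x^{+}$ is the trial point and $\sigma,\theta>0$. On the Griewank function \cite{GRIE}, the median of the best values they obtained was above $60$ for $\theta=2$ and $\theta=4$, about $19$ for $\theta=1$, and about $2$ or less for $\theta\leq 1/2$. Aminifard and Grapiglia \cite{AG} sharpened the complexity bound and gave further numerical evidence. However, the theorems in these papers concern only $\|\nabla f(x_{k})\|$, and the bounds get worse as $\theta$ decreases. They do not explain why a large slack should lead to a better minimizer.

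Here we give such an explanation for objectives of the form
\begin{equation}
f(x)=F(x)+\eps\,w(x/\eps),\qquad x\in\R^{n}.
\label{eq:f}
\end{equation}
We call $F$ the \textit{envelope} and $w$ the \textit{ripple}. The ripple changes the values of $F$ by at most $\eps$, but it changes the gradient by an amount of order one. It can therefore create on the order of $\eps^{-n}$ local minimizers, at heights that do not tend to zero with $\eps$. The algorithm evaluates only $f$ and $\nabla f$, and it is deterministic. All our probabilities are volume fractions of a ball of starting points. We obtain four results.
\begin{itemize}
\item[1.] Let $F$ be strongly convex, and let $w$ be nondegenerate and symmetric. With $\theta<1$, steepest descent with the slack (\ref{eq:metro}) comes within $\eta$ of the global minimum value of $f$ in $\mathcal{O}(\eta^{-1/\theta})$ iterations, from all but a fraction $\delta$ of the starting points. The bound does not depend on $\eps$ or $n$. It holds once $1/\eps$ exceeds a polynomial in $n$, $1/\eta$, $1/\delta$ and the problem constants (Theorem \ref{thm:main} and Corollary \ref{cor:rates}).
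\item[2.] A slack sequence that decreases to zero gives scale-independent global convergence for all strongly convex envelopes if and only if it is not summable. For (\ref{eq:metro}), the condition is exactly $\theta\leq 1$ (Corollary \ref{cor:iff}).
\item[3.] With a logarithmically decreasing slack, the method also finds the global minimum of envelopes with several wells, provided the ripple is steeper than the wells (Theorem \ref{thm:log}).
\item[4.] Without symmetry, the Metropolis-based rule can stay away from the minimizer of a convex envelope, however slowly the slack decreases (Theorem \ref{thm:ratchet}). A truncated rule enjoys results 1--3 with no symmetry assumption.
\end{itemize}
As far as we know, these are the first global minimization guarantees for a deterministic non-monotone line search in the presence of spurious local minimizers.

The closest earlier work is that of Kong and Tao \cite{KT}. We take from it the model (\ref{eq:f}) and the idea that long deterministic steps act as noise. They study a fixed step size. They show that weak limits of invariant laws, which are assumed to exist and to satisfy a continuity condition, are invariant for a stochastic gradient map. They obtain no convergence rate for the deterministic iteration. One may also regard the ripple as an oracle error and apply the analyses of relaxed Armijo rules in \cite{BBN,BCS}. These give progress only while $\|\nabla F\|$ dominates the error, and so they stop where the spurious minimizers begin. Finally, randomized methods based on sampling or smoothing can minimize bounded perturbations of well-behaved functions \cite{BLNR,JLGJ}. Our point is that an existing line search does so by itself.

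A line search raises two difficulties that a fixed step does not. The accepted step is a discontinuous function of the current point, and it is correlated with the error in the gradient. We overcome the first with a dilation argument (Lemmas \ref{lem:thin} and \ref{lem:one}) and the second by pairing opposite errors (Lemma \ref{lem:drift}). Propagating uniform measures through an expanding map, while discarding the mass near its folds, is the idea behind standard pairs in chaotic dynamics \cite{BDZ,CD}. The final summations are the usual ones of stochastic approximation \cite{GL,RM}.

Our results have limits. They concern the best iterate. The polynomial bound on $1/\eps$ has a very large degree, which we have not tried to reduce. We use gradient directions and an Armijo constant below $1/2$, whereas the experiments in \cite{GS} use BFGS directions and the constant $1/2$. Thus we establish a threshold that agrees with those experiments, but we do not cover the runs themselves.

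Section 2 describes the method and analyzes an idealized step. Section 3 shows that the true iterates follow this idealization. The complexity bounds are derived in Section 4, and Section 5 contains results 2--4.

\section{Line Searches on Two-Scale Functions}

Norms are Euclidean, $\B(x,r)$ is a closed ball, and $s_{\min}$ denotes the smallest singular value. We study the following method. For $\alpha_{\max}=+\infty$ it is Algorithm 1 of \cite{GS} with steepest descent directions.

\medskip
\noindent\textbf{Algorithm 1. (Non-monotone Steepest Descent)}
\\[0.2cm]
\noindent\textbf{Step 0} Choose $x_{0}\in\R^{n}$, $\alpha_{0}>0$, $\alpha_{\max}\in\{\alpha_{0},+\infty\}$, $\beta\in(0,1)$ and $\rho\in(0,1/2)$. Put $k:=0$.\\
\noindent\textbf{Step 1} Put $g_{k}=\nabla f(x_{k})$ and $b:=\alpha_{k}$.\\
\noindent\textbf{Step 2} Compute $D=f(x_{k}-bg_{k})-f(x_{k})$. If
\begin{equation}
D+\rho b\|g_{k}\|^{2}\leq\psi_{k,b}(D),
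\label{eq:test}
\end{equation}
put $a_{k}=b$ and continue with Step 3. If not, put $b:=\beta b$ and repeat Step 2.\\
\noindent\textbf{Step 3} Put $x_{k+1}=x_{k}-a_{k}g_{k}$, $\alpha_{k+1}=\min\{a_{k}/\beta,\alpha_{\max}\}$ and $k:=k+1$. Return to Step 1.
\medskip

To define the slack, fix $\theta>0$, numbers $\sigma_{0}\geq\sigma_{1}\geq\dots\geq 0$, and nonincreasing functions $\psi_{k}:\R\to[0,\sigma_{k}]$ with $\psi_{k}(D)=\sigma_{k}$ for $D\leq\theta$. Let $G>0$ be the bound on $\|\nabla w\|$ in A2 below. We use one of two rules.
\begin{itemize}
\item[] \textbf{Rule M:} $\psi_{k,b}=\psi_{k}$ for all $b$.
\item[] \textbf{Rule T:} $\psi_{k,b}=\psi_{k}$ if $G^{2}b\leq\sigma_{k}$, and $\psi_{k,b}=0$ otherwise.
\end{itemize}
Rule M contains (\ref{eq:metro}), with $\sigma_{k}=\sigma(k+1)^{-\theta}$. It also contains every prescribed nonincreasing slack $\psi_{k}\equiv\sigma_{k}$, including the monotone case $\sigma_{k}=0$. Rule T is a truncation that grants the slack only to short trial steps. When $\sigma_{k}\leq\theta$, an accepted step has $D\leq\theta$, so replacing $\psi_{k}$ by the constant $\sigma_{k}$ does not change the test. We always make this replacement.

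Let $\kappa=\rho(1-2\rho)/8$, so that $\kappa\leq 1/64$. Our hypotheses are as follows.
\begin{itemize}
\item[\textbf{A1}] The gradient of $F$ is $L$-Lipschitz, and $\inf F=0$. In addition, (a) $F$ is convex, or (b) $\alpha_{\max}=\alpha_{0}\leq\kappa/L$ and $\sigma_{0}\leq\theta$.
\item[\textbf{A2}] We have $w\in C^{2}$, $|w|\leq 1$, $\|\nabla w\|\leq G$ and $\|\nabla^{2}w\|\leq M$, and $\nabla^{2}w$ is $M$-Lipschitz. There are $\gamma\in(0,1]$ and a grid of congruent boxes (\textit{tiles}) covering $\R^{n}$, with sides at least $1$ and diameter at most $M$, such that for $u$ uniform on any tile,
\[
\PP\left(s_{\min}(\nabla^{2}w(u))\leq t\right)\leq Mt^{\gamma}\quad\text{for all } t>0.
\]
\item[\textbf{A3}] Either Rule T is used, or Rule M is used and, for $u$ uniform on any tile, $\nabla w(u)$ and $-\nabla w(u)$ have the same law.
\end{itemize}

\begin{remark}
Periodicity is not required. However, A2 holds for every real-analytic $w$ with $|w|\leq1$ that is periodic in each coordinate and has a nondegenerate critical point. This follows from the classical fact that a nonzero analytic function, here $\det\nabla^{2}w$, has modulus at most $t$ on a subset of a box of measure $\mathcal{O}(t^{\gamma})$, for some $\gamma>0$. If such a $w$ is even, it has the symmetry in A3.

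The Griewank function of \cite{GS}, after a rescaling and up to an additive constant, is (\ref{eq:f}) with $F=\|x\|^{2}/2$, $w=-\cos(u_{1})\cos(u_{2}/\sqrt{2})$ and $\eps=1/2000$. The Rastrigin family is given by $F=\|x\|^{2}/2$ and $w=-n^{-1}\sum_{i}\cos(\sqrt{n}\,u_{i})$. Here one can take $L=G=\gamma=1$ and $M=13n$. There are roughly $(\pi\eps)^{-n}$ local minimizers, with values ranging up to about $1/2$.

Some nondegeneracy is needed. If $F'=1$ on an interval and $w'=-1$ on a part of each period, then a fixed fraction of that interval consists of critical points of $f$.
\end{remark}

We now define an idealized iteration. Fix $k$, a point $c$ with $p=\nabla F(c)$, and an initial step $\alpha\leq\alpha_{\max}$. The \textit{trial steps} are $\alpha,\alpha\beta,\alpha\beta^{2},\dots$. For $v\in\R^{n}$, write
\[
\Delta_{b}(v)=F(c-bv)-F(c).
\]
The \textit{model step} $\hat a(v)$ is the largest trial step $b$ such that
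\begin{equation}
\Delta_{b}(v)+\rho b\|v\|^{2}\leq\psi_{k,b}(\Delta_{b}(v)),
\label{eq:model}
\end{equation}
and it is $0$ if there is none. In both cases of A1,
\begin{equation}
v\mapsto\Delta_{b}(v)+\tfrac{1}{2}\rho b\|v\|^{2}\quad\text{is convex and vanishes at } 0.
\label{eq:cvx}
\end{equation}

We begin with bounds on the true steps and the model steps. Put
\[
h_{k}=\beta\min\left\{\alpha_{0},\ \kappa/L,\ \theta/G^{2},\ \sigma_{k}/G^{2}\right\}.
\]

\begin{lemma}
\label{lem:steps}
Assume A1 and A2.
\begin{itemize}
\item[(i)] For all $k$, $F(x_{k})\leq F(x_{0})+\sum_{j<k}\sigma_{j}+2\eps$. If $4\eps\leq\min\{\sigma_{T},\theta\}$, then $\alpha_{k}\geq a_{k}\geq h_{k}$ for all $k\leq T$.
\item[(ii)] If $\|v-p\|\leq G$, then $\hat a(v)\geq\min\{\alpha,h_{k}\}$.
\item[(iii)] If $v\neq0$ and $\|p\|\leq\rho\|v\|/4$, then $\hat a(v)\leq 4\sigma_{k}/(\rho\|v\|^{2})$.
\end{itemize}
\end{lemma}

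\begin{proof}
If $Lb\leq 1-2\rho$ and $\|v-p\|\leq G$, the Lipschitz continuity of $\nabla F$ gives
\[
\Delta_{b}(v)+\rho b\|v\|^{2}\leq b\left(\tfrac12\|v\|^{2}-\langle p,v\rangle\right)=\tfrac{b}{2}\left(\|v-p\|^{2}-\|p\|^{2}\right)\leq\tfrac12 bG^{2}.
\]
For $b\leq h_{k}/\beta$, the right-hand side is at most $\min\{\sigma_{k},\theta\}/2$. Such a step satisfies (\ref{eq:model}) under both rules, which proves (ii).

Now take $c=x_{k}$ and $v=g_{k}$. Since $|D-\Delta_{b}(v)|\leq2\eps$, such a step also satisfies (\ref{eq:test}) when $4\eps\leq\min\{\sigma_{k},\theta\}$. Hence $a_{k}\geq\min\{\alpha_{k},h_{k}\}$. As $\alpha_{k+1}\geq a_{k}$ and $\{h_{k}\}$ is nonincreasing, the step bounds in (i) follow by induction. The bound on $F(x_{k})$ follows from $f(x_{j+1})\leq f(x_{j})+\sigma_{j}$.

Finally, by (\ref{eq:cvx}), the left-hand side of (\ref{eq:model}) is at least $\rho b\|v\|^{2}/2-b\langle p,v\rangle$. In the setting of (iii) this is at least $\rho b\|v\|^{2}/4$, and (iii) follows.
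\end{proof}

The next lemma shows that the model step descends on average, even if the error in the gradient is much larger than $\|\nabla F\|$. For $\zeta>0$, let
\[
\bar\sigma(\zeta)=\min\left\{\theta,\ \alpha_{0}G^{2},\ \frac{\kappa G^{2}}{L},\ \frac{\beta\kappa\zeta^{2}}{2L}\right\}.
\]

\begin{lemma}
\label{lem:drift}
Assume A1, and let $0<\sigma_{k}\leq\bar\sigma(\zeta)$, $\|p\|\geq\zeta$ and $\alpha\geq h_{k}$. Let $v=p+\xi$, where $\xi$ is random and $\|\xi\|\leq G$. Under Rule M, assume that the law of $\xi$ is symmetric. Under Rule T, assume that $\|\E\xi\|\leq\zeta/2$. Then
\begin{equation}
\E\,F(c-\hat a(v)v)\leq F(c)-\frac{\beta\sigma_{k}}{4G^{2}}\|p\|^{2}.
\label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{k}$ and $h=h_{k}$. Then $h=\beta\sigma/G^{2}$ and $\hat a(v)\geq h$, and $\psi_{k}$ is constant.

\textit{Rule M.} Let $a=\hat a(v)$ and $\Delta=\Delta_{a}(v)$. We have $\Delta\leq-a\langle p,v\rangle+La^{2}\|v\|^{2}/2$ and $\rho a\|v\|^{2}\leq\sigma-\Delta$. Eliminating $\|v\|^{2}$, we obtain
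\[
\Delta\leq-\phi(a)\left(\langle p,v\rangle-\frac{L\sigma}{2\rho}\right),\qquad \phi(a)=\frac{a}{1+La/(2\rho)}.
\]
The function $\phi$ is increasing, and $\phi(a)\geq16a/17$ for $a\leq\kappa/L$. Also $L\sigma/(2\rho)\leq\|p\|^{2}/32$.

Consider a pair $v_{\pm}=p\pm\xi$, labeled so that $z=\langle p,\xi\rangle\geq0$. Let $a_{\pm}$ and $\Delta_{\pm}$ be the corresponding values of $a$ and $\Delta$. Then
\begin{equation}
\Delta_{\pm}\leq-\phi(a_{\pm})\left(\tfrac{31}{32}\|p\|^{2}\pm z\right).
\label{eq:pm}
\end{equation}
By symmetry, it suffices to prove that $\Delta_{+}+\Delta_{-}\leq-h\|p\|^{2}/2$. This is immediate from (\ref{eq:pm}) if $a_{+}\geq a_{-}$ or if $z\leq\|p\|^{2}/2$. So assume that $a_{+}<a_{-}$ and $z>\|p\|^{2}/2$.

If A1(b) holds, let $b=a_{-}$. Otherwise let $b=a_{+}/\beta\leq a_{-}$. In both cases $b$ is a trial step that is rejected for $v_{+}$ and accepted for $v_{-}$. In the second case, acceptance holds because the left-hand side of (\ref{eq:model}) is convex in $b$ and vanishes at $b=0$.

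We claim that $Lb>\kappa$. Suppose not. Subtracting the two tests, and using $\|v_{+}\|^{2}=\|v_{-}\|^{2}+4z$, we get
\[
0<-2(1-2\rho)bz+Lb^{2}\left(\|v_{-}\|^{2}+2z\right).
\]
Since $2Lb\leq1-2\rho$, this gives $(1-2\rho)z<Lb\|v_{-}\|^{2}$. On the other hand, acceptance for $v_{-}$ and (\ref{eq:cvx}) give $\rho b\|v_{-}\|^{2}/2\leq\sigma+b\|p\|^{2}$. Therefore
\[
(1-2\rho)z<\frac{2}{\rho}\left(L\sigma+Lb\|p\|^{2}\right)\leq\frac{4\kappa}{\rho}\|p\|^{2}=\frac{1-2\rho}{2}\|p\|^{2},
\]
a contradiction.

The claim excludes A1(b), so $a_{+}=\beta b>\beta\kappa/L$. Now (\ref{eq:pm}) yields $\Delta_{+}\leq-\beta\kappa\|p\|^{2}/L$, while $\Delta_{-}\leq\sigma\leq\beta\kappa\|p\|^{2}/(2L)$. Since $h\leq\beta\kappa/L$, the required inequality follows.

\textit{Rule T.} Let $b_{0}$ be the largest trial step with $G^{2}b_{0}\leq\sigma$. It does not depend on $\xi$, and $h\leq b_{0}\leq\kappa/L$. It is accepted, by the proof of Lemma \ref{lem:steps}, so $a=\hat a(v)\geq b_{0}$. Put $s=\langle p,v\rangle$ and $\Omega(b)=-bs+Lb^{2}\|v\|^{2}/2$, so that $\Delta_{b}(v)\leq\Omega(b)$. We show that $\Delta_{a}(v)\leq\Omega(b_{0})$.

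This is clear if $a=b_{0}$. It also holds if $La\|v\|^{2}\leq s$, because $\Omega$ is then nonincreasing on $[0,a]$. In the remaining case, $a$ was accepted with zero slack, and so
\[
\Delta_{a}(v)\leq-\rho a\|v\|^{2}\leq-\rho\max\{s,0\}/L\leq-b_{0}s\leq\Omega(b_{0}).
\]
Finally, $Lb_{0}G^{2}\leq L\sigma\leq\kappa\|p\|^{2}/2$, and hence
\[
\E\,\Omega(b_{0})\leq-\tfrac12 b_{0}\|p\|^{2}+Lb_{0}^{2}\left(\|p\|^{2}+G^{2}\right)\leq-\tfrac14 h\|p\|^{2}.
\]
\end{proof}

\section{Equidistribution of the Iterates}

Assume A1 and A2 throughout this section. We show that, up to a small error, each iterate is uniformly distributed on a microscopic cell, given that cell and the current initial step. The gradient of the ripple then acts as a fresh random error.

We call an integer $N$ \textit{admissible} if
\[
N\geq\max\left\{100,\ n,\ L,\ G,\ M,\ \sigma_{0},\ \alpha_{0},\ \theta^{-1},\ \rho^{-1},\ \beta^{-1},\ (1-\beta)^{-1}\right\}.
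\]
We fix such an $N$, put $t=N^{-6/\gamma}\leq N^{-6}$, and assume that
\begin{equation}
\eps\leq t^{50}=N^{-300/\gamma}.
\label{eq:eps}
\end{equation}
Group the tiles into boxes with $N$ tiles along each side. The images of these boxes under $u\mapsto\eps u$ are called \textit{cells}. We take them half-open, so that they partition $\R^{n}$. A cell has diameter at most $\eps N^{2}$. If $x$ is uniform on a cell and $\xi=\nabla w(x/\eps)$, then integrating each partial derivative of $w$ along its own coordinate gives
\begin{equation}
\|\E\xi\|\leq2\sqrt{n}/N\leq2/\sqrt{N}.
\label{eq:mean}
\end{equation}

An \textit{$s$-box} is a box $C$ whose sides lie in $[s,2s]$. Its diameter is at most $Ns$, and for $s\leq1$ every tile can be cut into $s$-boxes. We write $C_{d}$ for the set of points of $C$ at distance at least $d$ from every face.

\begin{lemma}
\label{lem:near}
Let $u$ be uniform on a closed $s$-box $C$. Let $e:C\to\R^{n}$ be $\omega$-Lipschitz, with $\|e\|\leq\omega s$ and $\omega<1/2$. Then, on $C_{\omega s}$, the law of $u+e(u)$ is at least $(1+\omega)^{-n}$ times the law of $u$. In particular, the two laws differ by at most $3n\omega$ on every Borel set.
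\end{lemma}

\begin{proof}
For $y\in C_{\omega s}$, the map $u\mapsto y-e(u)$ is a contraction of $C$ into itself, so $y=u+e(u)$ for some $u\in C$. Thus every Borel set $S\subset C_{\omega s}$ is the image of its preimage under a $(1+\omega)$-Lipschitz map. That preimage has volume at least $(1+\omega)^{-n}|S|$. The two laws therefore have a common part of mass at least $(1+\omega)^{-n}(1-2\omega)^{n}\geq1-3n\omega$.
\end{proof}

Call $u_{0}$ \textit{regular} if $H=\nabla^{2}w(u_{0})$ satisfies $s_{\min}(H)>t$. On an $s$-box that contains a regular point $u_{0}$, A2 gives
\begin{equation}
\begin{gathered}
\nabla w(u)=\nabla w(u_{0})+H\left(u-u_{0}+e_{0}(u)\right),\\
\mathrm{Lip}(e_{0})\leq s/t^{2},\qquad\|e_{0}\|\leq s^{2}/t^{2}.
\end{gathered}
\label{eq:lin}
\end{equation}
Call a Borel set $S\subset\R^{n}$ \textit{thin} if $v\in S$ and $\lambda\geq1+t^{8}$ imply $\lambda v\notin S$. The following estimate uses only that $N\geq\max\{100,n,G,M\}$.

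\begin{lemma}
\label{lem:thin}
Let $u$ be uniform on a tile, and let $v=p+\nabla w(u)$ with $\|p\|\leq2N$. Given at most $13N\ln(1/t)$ thin sets, the following holds with probability at least $1-1/(2N)$: $u$ is regular, $\|v\|\geq t^{5}$, and $v$ lies in none of these sets.
\end{lemma}

\begin{proof}
The points that are not regular have probability at most $Nt^{\gamma}=N^{-5}$. Cut the tile into $s$-boxes with $s=t^{3}$. A box with no regular point is already accounted for, so we condition on a box that contains a regular point $u_{0}$. Let $Y=v(u_{0})+H(u-u_{0})$. For $1\leq\lambda\leq1+t^{6}$, (\ref{eq:lin}) gives
\[
\lambda v(u)=v(u_{0})+H(u-u_{0}+e(u)),\qquad e=e_{0}+(\lambda-1)H^{-1}v.
\]
Since $\|v\|\leq3N$ and $\mathrm{Lip}(v)\leq N$, Lemma \ref{lem:near} applies with $\omega=2t$. Hence the laws of $\lambda v$ and $Y$ differ by at most $6Nt$ on every Borel set.

The event $\|Y\|<t^{5}$ confines $u$ to a set of diameter at most $2t^{4}$. So $\PP(\|v\|<t^{5})\leq2t+6Nt\leq7Nt$.

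Let $S$ be thin, and put $\lambda_{j}=(1+t^{8})^{j}$ for the integers $0\leq j<1/t$. Then $\lambda_{j}\leq1+t^{6}$, and the sets $\lambda_{j}S$ are pairwise disjoint. For each $j$,
\[
\PP(v\in S)=\PP(\lambda_{j}v\in\lambda_{j}S)\leq\PP(Y\in\lambda_{j}S)+6Nt.
\]
Averaging over $j$ gives $\PP(v\in S)\leq7Nt$. Since $t\ln(1/t)\leq N^{-5}$, the total exceptional probability is at most $N^{-5}+7Nt+91N^{2}t\ln(1/t)\leq1/(2N)$.
\end{proof}

We can now describe one iteration of Algorithm 1 started from a uniform point of a cell.

\begin{lemma}
\label{lem:one}
Let $x$ be uniform on a cell $Q$ whose center $c$ satisfies $F(c)\leq N$, and let $\alpha\leq\min\{t^{-11},\alpha_{\max}\}$. Let $a$ and $x^{+}$ be the step and the point produced by iteration $k$ from $(x,\alpha)$. Let $c^{+}$ be the center of the cell containing $x^{+}$, and let $v=\nabla F(c)+\nabla w(x/\eps)$. There is a Borel function $\chi:Q\to[0,1]$ with the following properties.
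\begin{itemize}
\item[(i)] $\E\left[(1-\chi(x))\one_{\{a\geq1/N\}}\right]\leq1/N$.
\item[(ii)] If $\chi(x)>0$, then $a=\hat a(v)$, $a/\beta\leq t^{-11}$, and
\[
\|c^{+}-(c-av)\|\leq1/N,\qquad|F(c^{+})-F(c-av)|\leq1/N.
\]
\item[(iii)] Under the weighted measure $\chi\,d\PP$, the law of $(a,x^{+})$ is a finite sum of terms, each a point mass times the uniform law on a cell.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\nabla F(c)$. Since $\|p\|^{2}\leq2LF(c)$, we have $\|p\|\leq2N$. We write $x=\eps u$ and $v=v(u)$, and we put $\tau=t^{20}$.

\textit{Part 1: borderline tests.} Fix a trial step $b\geq1/N$. There are at most $13N\ln(1/t)$ of them. Drop the subscripts from $\Delta_{b}$ and $\psi_{k,b}$. For $y\in\R^{n}$, let $q(y)=\rho b\|y\|^{2}$ and $m(y)=\Delta(y)+q(y)$. We say that $y$ is
\[
\begin{array}{ll}
\textit{safely accepted} & \text{if } m(y)+2\tau\leq\psi(\Delta(y)+\tau),\\[1mm]
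\textit{safely rejected} & \text{if } m(y)-2\tau>\psi(\Delta(y)-\tau).
\end{array}
\]
Let $S_{b}$ be the set of vectors with $\|y\|\geq t^{5}$ that are neither. We claim that $S_{b}$ is thin.

Let $y\in S_{b}$ and $\lambda\geq1+t^{8}$. Then $m(y)>-2\tau$ and $q(y)\geq t^{11}$. By (\ref{eq:cvx}),
\begin{align*}
m(\lambda y)&\geq\lambda m(y)+\tfrac12\lambda(\lambda-1)q(y)\\
&\geq m(y)+(\lambda-1)\left(\tfrac12q(y)-2\tau\right)\geq m(y)+4\tau.
\end{align*}
We also have $\psi(\Delta(\lambda y)-\tau)\leq\psi(\Delta(y)+\tau)$. This is clear under A1(b), where $\psi$ is constant. It is also clear if $\Delta(y)+\tau\leq\theta$, since the right-hand side is then the maximum of $\psi$. In the remaining case $F$ is convex and $\Delta(y)>\theta-\tau$, so $\Delta(\lambda y)\geq\lambda\Delta(y)\geq\Delta(y)+2\tau$. Consequently,
\[
m(\lambda y)-2\tau\geq m(y)+2\tau>\psi(\Delta(y)+\tau)\geq\psi(\Delta(\lambda y)-\tau).
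\]
So $\lambda y$ is safely rejected, and the claim is proved.

\textit{Part 2: the step is locally constant.} Call $u_{0}$ \textit{good} if it is regular, $\|v(u_{0})\|\geq t^{5}$, and $v(u_{0})$ lies in no $S_{b}$. Cut $Q/\eps$ into $s$-boxes with $s=t^{45}$. By Lemma \ref{lem:thin}, the boxes with no good point have total probability at most $1/(2N)$. We put $\chi=0$ on them.

Let $C$ be a box with a good point $u_{0}$, let $u\in C$, and put $g=\nabla f(x)$. Then $\|x-c\|\leq t^{49}$. The vectors $g$, $v(u)$ and $v(u_{0})$ have norm at most $4N$ and are within $t^{44}$ of each other. All trial points along these vectors lie in $\B(c,5Nt^{-11})$, and $\|\nabla F\|\leq t^{-12}$ on this ball. Hence, for every trial step $b$,
\[
\left|f(x-bg)-f(x)-\Delta_{b}(v(u_{0}))\right|\leq2\eps+3t^{21}\leq\tau
\]
and
\[
\rho b\left|\,\|g\|^{2}-\|v(u_{0})\|^{2}\right|\leq8Nt^{33}\leq\tau.
\]
The same bounds hold with $\Delta_{b}(v(u))$ and $v(u)$ in place of $f(x-bg)-f(x)$ and $g$. For each trial step $b\geq1/N$, the vector $v(u_{0})$ is safely accepted or safely rejected. As $\psi_{k,b}$ is nonincreasing, the true test at $x$ and the model test for $v(u)$ both have the same outcome as the model test for $v(u_{0})$.

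There are thus two possibilities. If $a<1/N$ throughout $C$, we put $\chi=0$ on $\eps C$. Otherwise $a=\hat a(v(u))=b$ throughout $C$, for a single $b\geq1/N$. In that case $\rho b\|v(u_{0})\|^{2}\leq\sigma_{0}+F(c)\leq2N$, so $b/\beta\leq2N^{3}t^{-10}\leq t^{-11}$. Moreover, $\|c^{+}-(c-bv(u))\|\leq2t^{33}$, and $F$ differs by at most $2t^{21}$ between these two points. So the assertions of (ii) hold on $\eps C$.

\textit{Part 3: expansion.} Let $C$ be a box of the last kind. Define the affine map
\[
\Lambda(u)=\eps u_{0}-b\nabla f(\eps u_{0})-bH(u-u_{0}).
\]
By (\ref{eq:lin}), we have $x^{+}=\Lambda(u+e(u))$, where
\[
e(u)=e_{0}(u)+H^{-1}\left[\nabla F(\eps u)-\nabla F(\eps u_{0})-\eps(u-u_{0})/b\right].
\]
Here $e(u_{0})=0$ and $\mathrm{Lip}(e)\leq s/t^{2}+2N\eps/t\leq t^{2}$. So Lemma \ref{lem:near} applies with $\omega=t$. Conditionally on $u\in C$, the law of $x^{+}$ therefore dominates Lebesgue measure on $\Lambda(C_{ts})$, multiplied by $(1+t)^{-n}/|\Lambda(C)|$.

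The preimage of a cell under $\Lambda$ has diameter at most $\eps N^{3}/t\leq ts$. Hence every cell that meets $\Lambda(C_{2ts})$ lies inside $\Lambda(C_{ts})$. Restrict the dominated measure to the union of these cells. The result is a sum of multiples of uniform laws on cells, and its mass is at least $(1+t)^{-n}(1-4t)^{n}\geq1-5nt$. On $\eps C$, let $\chi(x)$ be the density of this measure with respect to the conditional law of $x^{+}$, evaluated at $x^{+}$. This gives (iii). The loss in (i) is at most $1/(2N)+5nt\leq1/N$.
\end{proof}

From now on, $x_{0}$ is uniform on a ball $\B(\bar x,r)$, and $N\geq1/r$. Let $Q_{k}$ be the cell containing $x_{k}$, and let $c_{k}$ be its center. In each application we declare certain cells to be \textit{live}, always among those whose center satisfies $F(c)\leq N$.

We define nonincreasing weights $W_{k}\in[0,1]$ as follows. Let $W_{0}=1$ if $Q_{0}\subset\B(\bar x,r)$, and $W_{0}=0$ otherwise. If $W_{k}>0$ and $Q_{k}$ is live, let $W_{k+1}=W_{k}\chi(x_{k})$, where $\chi$ is given by Lemma \ref{lem:one} for $(k,Q_{k},\alpha_{k})$. In all other cases let $W_{k+1}=0$. By Lemma \ref{lem:one}(ii), $\alpha_{k}\leq t^{-11}$ whenever $W_{k}>0$, so this definition is valid.

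\begin{theorem}
\label{thm:equi}
Under the measure $W_{k}\,d\PP$, the point $x_{k}$ is uniform on $Q_{k}$, conditionally on $(Q_{k},\alpha_{k})$. Moreover, given $T$, let $\mathcal{T}$ be the first $k$ such that $Q_{k}$ is not live, or $a_{k}<1/N$, or $k=T$. Then every event $\mathcal{E}$ satisfies
\begin{equation}
\PP(\mathcal{E})\leq\E\left[W_{\mathcal{T}}\one_{\mathcal{E}}\right]+(T+1)/N.
\label{eq:loss}
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is true for $k=0$. It passes from $k$ to $k+1$ by Lemma \ref{lem:one}(iii), because $\alpha_{k+1}$ is a function of $a_{k}$. For the second, write
\[
1-W_{\mathcal{T}}=(1-W_{0})+\sum_{k<T}(W_{k}-W_{k+1})\one_{\{k<\mathcal{T}\}}.
\]
The first term has mean at most $n\eps N^{2}/r\leq1/N$. If $k<\mathcal{T}$, then $Q_{k}$ is live and $a_{k}\geq1/N$. So each summand has mean at most $1/N$, by the first assertion and Lemma \ref{lem:one}(i).
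\end{proof}

\section{Complexity of Global Minimization}

We now combine the descent of the model step with Theorem \ref{thm:equi}. Put
\[
\Phi_{k}=2+\max_{\B(\bar x,r)}F+\sum_{j<k}\sigma_{j}.
\]

\begin{theorem}
\label{thm:main}
Assume A1--A3. Let $\eta,\delta\in(0,1)$ and $\zeta>0$, and let $K<T$ satisfy $\sigma_{K}\leq\bar\sigma(\zeta)$ and $\sigma_{T}>0$. Suppose that $\eps\leq N^{-300/\gamma}$ for an admissible $N$ with
\begin{equation}
N\geq\max\left\{\frac1r,\ \Phi_{T},\ \frac{1}{h_{T}},\ \frac{1}{\sigma_{T}},\ \frac{16}{\zeta^{2}},\ \frac{6(T+1)}{\eta\delta}\right\}.
\label{eq:N}
\end{equation}
\begin{itemize}
\item[(a)] If $\zeta=\eta/2$ and
\[
\sum_{k=K}^{T-1}\sigma_{k}\geq\frac{8G^{2}(\Phi_{K}+1)}{\beta\zeta^{2}\delta},
\]
then $\min_{k\leq T}\|\nabla F(x_{k})\|\leq\eta$ with probability at least $1-\delta$.
\item[(b)] Suppose that $\|\nabla F\|^{2}\geq2\mu F$ for some $\mu\in(0,L]$, as is the case for strongly convex $F$. If $\zeta=\sqrt{\mu\eta}$ and
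\[
\sum_{k=K}^{T-1}\sigma_{k}\geq\frac{2G^{2}}{\beta\mu}\ln\frac{4\Phi_{K}}{\eta\delta},
\]
then $\min_{k\leq T}f(x_{k})\leq\inf f+\eta$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:steps}(i) and (\ref{eq:eps}), for all $k\leq T$ we have
\begin{equation}
\alpha_{k}\geq a_{k}\geq h_{k}\geq1/N,\quad|F(c_{k})-F(x_{k})|\leq1/N,\quad F(c_{k})\leq\Phi_{k}\leq N.
\label{eq:apriori}
\end{equation}
In (a), a cell is live if $\|\nabla F(c)\|\geq\zeta$ and $F(c)\leq N$. In (b), it is live if $\eta/2<F(c)\leq N$, which also implies $\|\nabla F(c)\|\geq\zeta$. Let $\mathcal{E}$ be the event that the conclusion fails. On $\mathcal{E}$ the cells $Q_{0},\dots,Q_{T}$ are all live, so $\mathcal{T}=T$. In (b), we use here that $\inf f\geq-\eps$.

Let $V_{k}=\E[W_{k}F(c_{k})]$, and let $K\leq k<T$. We condition on $(Q_{k},\alpha_{k})$ by means of Theorem \ref{thm:equi}. On a live cell, Lemma \ref{lem:one}(ii) and $F\geq0$ give
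\[
\chi(x_{k})F(c_{k+1})\leq F(c_{k}-\hat a(v)v)+1/N.
\]
Lemma \ref{lem:drift} applies to the right-hand side, by A3 and (\ref{eq:mean}). Thus
\begin{equation}
V_{k+1}\leq\E\left[W_{k}\one_{\{Q_{k}\text{ live}\}}\left(F(c_{k})-\frac{\beta\sigma_{k}}{4G^{2}}\|\nabla F(c_{k})\|^{2}\right)\right]+\frac1N.
\label{eq:rec}
\end{equation}

In case (a), it follows that $V_{k+1}\leq V_{k}-\beta\sigma_{k}\zeta^{2}\,\E W_{T}/(4G^{2})+1/N$. Summing over $k$, and using $V_{K}\leq\Phi_{K}$, we get $\E W_{T}\leq\delta/2$. Then (\ref{eq:loss}) gives $\PP(\mathcal{E})\leq\delta$.

In case (b), it follows that $V_{k+1}\leq\left(1-\beta\mu\sigma_{k}/(2G^{2})\right)V_{k}+1/N$, where the factor lies in $[0,1]$. Hence $V_{T}\leq\eta\delta/4+T/N$. Since $F(c_{T})>\eta/2$ on $\mathcal{E}$, (\ref{eq:loss}) gives
\[
\PP(\mathcal{E})\leq\frac{2V_{T}}{\eta}+\frac{T+1}{N}\leq\frac{\delta}{2}+\frac{3(T+1)}{\eta N}\leq\delta.
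\]
\end{proof}

For the Metropolis-based rule, this yields explicit bounds.

\begin{corollary}
\label{cor:rates}
Assume A1--A3 and $\|\nabla F\|^{2}\geq2\mu F$, and let $\psi_{k}$ be given by (\ref{eq:metro}). With probability at least $1-\delta$, Algorithm 1 finds a point with $f(x_{k})\leq\inf f+\eta$ within
\[
T=\begin{cases}
\mathcal{O}\left(\eta^{-1/\theta}+[\ln(1/\delta)]^{1/(1-\theta)}\right)&\text{if }\theta<1,\\[1mm]
(2/(\eta\delta))^{\mathcal{O}(1)}&\text{if }\theta=1
\end{cases}
\]
iterations. With the constant slack $\psi_{k}\equiv\bar\sigma(\sqrt{\mu\eta})$ instead, $T=\mathcal{O}(\eta^{-1}\ln(2/(\eta\delta)))$ iterations suffice. The implied constants depend only on $L$, $\mu$, $G$, $\Phi_{0}$ and the parameters of the algorithm. For fixed $\gamma$, these bounds hold as soon as $1/\eps$ exceeds a polynomial in $n$, $M$, $1/r$, $1/\eta$ and $1/\delta$.
\end{corollary}

\begin{proof}
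For (\ref{eq:metro}), we can take $K=\mathcal{O}(\eta^{-1/\theta})$. Then $\ln(4\Phi_{K}/(\eta\delta))=\mathcal{O}(\ln(2/(\eta\delta)))$. The sum $\sum_{k=K}^{T-1}\sigma_{k}$ is at least $\sigma T^{1-\theta}/2$ if $T\geq2K$, and it is at least $\sigma\ln((T+1)/(K+1))$ if $\theta=1$. For the constant slack, take $K=0$. In each case Theorem \ref{thm:main}(b) applies, and (\ref{eq:N}) is met by an $N$ of polynomial size.
\end{proof}

\begin{remark}
As in \cite{GS17}, the bound $\alpha_{T}\geq h_{T}$ shows that $T$ iterations test at most $2T+\ln(\alpha_{0}/h_{T})/\ln(1/\beta)$ trial points. So the same estimates hold for function evaluations. The stationarity bounds of \cite{AG,GS} are proportional to the Lipschitz constant of $\nabla f$, which here is of order $1/\eps$. That constant does not appear in our iteration bounds. If a critical point of $f$ is also wanted, a monotone method can be started from the best iterate.
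\end{remark}

\section{Global Convergence Results}

We say that Algorithm 1 \textit{minimizes $F$ at fine scales} if, for every ball of starting points and every $\eta>0$,
\[
\lim_{T\to+\infty}\ \limsup_{\eps\to0}\ \PP\left(\min_{k\leq T}f(x_{k})>\inf f+\eta\right)=0.
\]
In other words, the number of iterations needed for global minimization stays bounded as the ripple becomes finer.

Our first aim is a converse to Theorem \ref{thm:main}. Where the envelope has a gentle slope, the distance that the iterates can travel is controlled by the total slack. This applies in particular to the monotone method.

\begin{theorem}
\label{thm:lower}
Assume A1 and A2, with either rule. There are constants $p_{1},C_{1}>0$, depending only on $n,G,M,\gamma,\beta$ and $\rho$, with the following property. If $R>0$ and $\|\nabla F\|\leq p_{1}$ on $\B(\bar x,r+R+1)$, then for every $T$,
\[
\limsup_{\eps\to0}\ \PP\left(\max_{k\leq T}\|x_{k}-x_{0}\|>R\right)\leq\frac{C_{1}}{R}\left(\alpha_{0}+\sum_{k<T}\sigma_{k}\right).
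\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:thin} once with a fixed integer $N_{0}\geq\max\{100,n,G,M,1/\beta\}$. This gives $\tau_{0}\in(0,1)$ such that $\PP(\|p+\nabla w(u)\|<\tau_{0})\leq\beta/2$ on every tile, for all $\|p\|\leq1$. Put $p_{1}=\rho\tau_{0}/4$ and $G_{1}=G+p_{1}$.

Now let $N$ be large and admissible, and let $\eps$ satisfy (\ref{eq:eps}). The live cells are those that meet $\B(\bar x,r+R)$. On such a cell, Lemma \ref{lem:steps}(iii) gives $\E\hat a(v)\leq\beta\alpha/2+4\sigma_{k}/(\rho\tau_{0}^{2})$. Let $y_{k}=\E[W_{k}\alpha_{k}]$. By Theorem \ref{thm:equi} and Lemma \ref{lem:one}(ii),
\[
y_{k+1}\leq\frac{y_{k}}{2}+\frac{4\sigma_{k}}{\beta\rho\tau_{0}^{2}}.
\]
Since $a_{k}\leq\alpha_{k+1}$, we deduce that
\begin{equation}
\E\left[W_{\mathcal{T}}\sum_{k<\mathcal{T}}a_{k}\right]\leq\sum_{k=1}^{T}y_{k}\leq\alpha_{0}+\frac{8}{\beta\rho\tau_{0}^{2}}\sum_{k<T}\sigma_{k}.
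\label{eq:length}
\end{equation}

Suppose that $\|x_{j}-x_{0}\|>R$ occurs for the first time at some $j\leq T$. Then $Q_{0},\dots,Q_{j-1}$ are live, and $\sum_{k<j}a_{k}>R/G_{1}$. If $\mathcal{T}<j$, then $a_{\mathcal{T}}<1/N$, so $\sum_{\mathcal{T}\leq k<j}a_{k}\leq T\beta^{-T}/N$. This is at most $R/(2G_{1})$ for large $N$. In every case, therefore, $\sum_{k<\mathcal{T}}a_{k}\geq R/(2G_{1})$. Apply (\ref{eq:loss}), Markov's inequality and (\ref{eq:length}), and let $N\to+\infty$. The result follows with $C_{1}=16G_{1}/(\beta\rho\tau_{0}^{2})$.
\end{proof}

Together, Theorems \ref{thm:main} and \ref{thm:lower} identify the slack sequences that work.

\begin{corollary}
\label{cor:iff}
Fix $w$ and a rule satisfying A2 and A3, and suppose that $\sigma_{k}\to0$. Algorithm 1 minimizes at fine scales every strongly convex envelope with Lipschitz gradient if and only if
\[
\sum_{k=0}^{+\infty}\sigma_{k}=+\infty.
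\]
For the slack (\ref{eq:metro}), this is the case if and only if $\theta\leq1$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}(b). If the series converges, take
\[
R=2C_{1}\Big(\alpha_{0}+\sum_{k}\sigma_{k}\Big),\quad r=1,\quad\|\bar x\|=2R+1,\quad F(x)=\frac{\mu}{2}\|x\|^{2},
\]
with $\mu=p_{1}/(3R+3)$. Fix any $T$. By Theorem \ref{thm:lower}, with probability at least $1/2-o(1)$ as $\eps\to0$, we have $\|x_{k}\|\geq R$ for all $k\leq T$. These iterates satisfy $f(x_{k})-\inf f\geq\mu R^{2}/2-2\eps$.
\end{proof}

Next we consider envelopes with several wells. Suppose that $w$ is periodic with respect to the tiles and has a nondegenerate critical point. By the inverse function theorem, the law of $\xi=\nabla w(u)$ on a tile dominates a positive multiple of Lebesgue measure near $0$. Hence there are $p_{0},q_{0}\in(0,1)$ such that
\begin{equation}
\PP\left(\|p+\xi-2p_{0}e\|\leq p_{0}\right)\geq q_{0}\quad\text{whenever }\|p\|\leq p_{0}\text{ and }\|e\|=1.
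\label{eq:steer}
\end{equation}
The following theorem is a deterministic counterpart, for the best iterate, of the logarithmic cooling results for simulated annealing \cite{HAJ}. We do not claim that its constant is sharp.

\begin{theorem}
\label{thm:log}
Assume A1--A3 and (\ref{eq:steer}), and let $x^{*}$ be a global minimizer of $F$. Suppose that $\|\nabla F\|\leq\rho p_{0}/4$ on a ball $\B(x^{*},R)$, and that $\|\nabla F\|\geq\zeta>0$ outside it. If $\sigma_{k}\to0$ and, for all large $k$,
\[
\sigma_{k}\geq\frac{8RG^{2}\ln(1/q_{0})}{\beta p_{0}\ln k},
\]
then Algorithm 1 minimizes $F$ at fine scales.
\end{theorem}

\begin{proof}
Fix $d_{0}\in(0,R)$, and choose $K$ such that $\sigma_{K}\leq\bar\sigma(\zeta)$ and $36\sigma_{K}\leq\rho p_{0}d_{0}$. Take $T$ large, and then $N$ large, so that (\ref{eq:apriori}) holds. A cell is live if $\|c-x^{*}\|>d_{0}$ and $F(c)\leq N$. If $Q_{k}$ is not live, then $F(c_{k})\leq Ld_{0}^{2}/2$. Since $d_{0}$ is arbitrary, (\ref{eq:loss}) shows that it suffices to bound $\E W_{T}$ by a quantity that does not depend on $N$ or $\eps$ and tends to zero as $T\to+\infty$. Put
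\[
m_{k}=\E W_{k},\qquad i_{k}=\E\left[W_{k}\one_{\{\|c_{k}-x^{*}\|\leq R\}}\right].
\]

Consider an iteration $k\in[K,T)$ from a live cell with $d=\|c-x^{*}\|\leq R$, and let $e=(c-x^{*})/d$. By (\ref{eq:steer}), with probability at least $q_{0}$ we have $\langle v,e\rangle\geq p_{0}$ and $\|v\|\leq3p_{0}$. In that case Lemma \ref{lem:steps} gives $h_{T}\leq\hat a(v)\leq d_{0}/(9p_{0})$, and so
\[
\|c-\hat a(v)v-x^{*}\|^{2}\leq d^{2}-\hat a(v)p_{0}d\leq(d-h_{T}p_{0}/2)^{2}.
\]
By Lemma \ref{lem:one}(ii), for large $N$, either the weight becomes zero or the distance from the center to $x^{*}$ falls by at least $h_{T}p_{0}/4$. After at most $J=\lceil4R/(h_{T}p_{0})\rceil$ such iterations in a row, the weight is zero or the cell is not live. In the latter case the weight is zero one iteration later.

By Theorem \ref{thm:equi} and induction on the number of iterations still needed, at most a fraction $1-q_{0}^{J}$ of the weight counted in $i_{k}$ remains after $J+1$ iterations. Thus $m_{k}-m_{k+J+1}\geq q_{0}^{J}i_{k}$ for $K\leq k<T-J$. Summing, we get
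\[
\sum_{K\leq k<T-J}i_{k}\leq(J+1)q_{0}^{-J}=\mathcal{O}(\sqrt{T}\ln T),
\]
because $h_{T}=\beta\sigma_{T}/G^{2}$ and hence $J\leq1+\ln T/(2\ln(1/q_{0}))$.

Outside $\B(x^{*},R)$ Lemma \ref{lem:drift} applies. Inside it, a model step raises $F$ by at most $\sigma_{k}$. With $\nu=\beta\zeta^{2}/(4G^{2})$, the argument for (\ref{eq:rec}) gives
\[
V_{k+1}\leq V_{k}-\nu\sigma_{k}(m_{k}-i_{k})+\sigma_{k}i_{k}+1/N.
\]
Summing once more, with $N\geq T$, we obtain
\[
\nu\,m_{T}\sum_{K\leq k<T-J}\sigma_{k}\leq\Phi_{K}+1+\mathcal{O}(\sqrt{T}\ln T).
\]
The sum on the left is at least a constant times $T/\ln T$. Hence $m_{T}=\mathcal{O}(\ln^{2}T/\sqrt{T})$.
\end{proof}

Finally, we show that symmetry cannot be dropped for Rule M. The line search shortens the step when the gradient is large. An asymmetric ripple can therefore push the iterates in a preferred direction, although its gradient has mean zero. A related bias is known for stochastic Polyak step sizes \cite{OLL}.

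\begin{theorem}
\label{thm:ratchet}
Let $n=1$, $\beta=1/2$, $\rho=1/4$ and $F(x)=(\sqrt{1+x^{2}}-1)/100$. There are a trigonometric polynomial $w$ satisfying A2 and a number $\alpha_{*}>0$ with the following property. Let Rule M be used with $\alpha_{\max}=\alpha_{0}\leq\alpha_{*}$ and $0<\sigma_{k}\leq\min\{\alpha_{0},\theta\}$. Then, for every $T$,
\[
\limsup_{\eps\to0}\ \PP\left(\min_{k\leq T}x_{k}\leq1\right)\leq\exp(3+r-\bar x).
\]
In particular, Algorithm 1 does not minimize $F$ at fine scales, even if $\sum_{k}\sigma_{k}=+\infty$.
\end{theorem}

\begin{proof}
Let $w(0)=0$ and $w'=\frac32(\mathcal{K}_{m}-1)$, where $\mathcal{K}_{m}(u)=\sin^{2}(\pi mu)/(m\sin^{2}(\pi u))$ is the Fej\'er kernel and $m$ is large. Then $w$ is $1$-periodic, $|w|\leq1$, and A2 holds with $G=3m/2$. Put $\Gamma=16+\log_{2}G$ and $\alpha_{*}=1/(2\Gamma)$.

We have $|F'|\leq1/100$ and $L=1/100$. Also $\mathcal{K}_{m}(u)\leq1/(4mu^{2})$ for $|u|\leq1/2$. So $v=p+w'(u)$ lies in $[-2,-1]$ except with probability $\vartheta\leq2/\sqrt{m}$. Write $\sigma=\sigma_{k}$, and define
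\[
U_{k}(c,\alpha)=c-\frac{\alpha}{4}-\frac{\sigma}{16}\,\ell,\qquad\ell=\max\left\{0,\log_{2}\frac{\sigma}{4\alpha}\right\}.
\]
Let $h_{k}\leq\alpha\leq\alpha_{0}$, and let $Z$ be the change of $U_{k}$ when $(c,\alpha)$ is replaced by $(c-\hat av,\min\{2\hat a,\alpha_{0}\})$, where $\hat a=\hat a(v)$.

Suppose first that $v\in[-2,-1]$. Every trial step $b\leq\sigma/2$ is then accepted, so $\hat a\geq\min\{\alpha,\sigma/4\}$. If $\alpha\leq\sigma/8$, then $\hat a=\alpha$ and $\ell$ drops by one, so $Z\geq3\alpha/4+\sigma/16$. If $\alpha>\sigma/8$, then $\hat a\geq\sigma/8$ and the new value of $\ell$ is zero, so $Z\geq\hat a/2+\alpha/4$. In both cases $Z\geq(\sigma+\alpha)/16$.

For general $v$, Lemma \ref{lem:steps}(iii) gives $|\hat av|\leq16\sigma$ if $|v|\geq1$, while $|\hat av|\leq\alpha$ if $|v|<1$. Also $\hat a\geq h_{k}=\sigma/(2G^{2})$, so the new value of $\ell$ is at most $2\log_{2}G$. Hence $Z\geq-\Gamma(\sigma+\alpha)\geq-1$. It follows that
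\[
\E\exp(-Z)\leq(1-\vartheta)\left(1-\frac{\sigma+\alpha}{32}\right)+\vartheta\left(1+2\Gamma(\sigma+\alpha)\right)\leq1,
\]
provided $m$ is so large that $64\Gamma\vartheta\leq1-\vartheta$.

Now take $N$ large, so that (\ref{eq:apriori}) holds, and let a cell be live if $c>2$ and $F(c)\leq N$. Put $X_{k}=W_{k}\exp(-U_{k}(c_{k},\alpha_{k}))$. Since $U_{k+1}\geq U_{k}$ pointwise, Theorem \ref{thm:equi} and Lemma \ref{lem:one}(ii) give
\[
\E X_{k+1}\leq\exp(1/N)\,\E\left[X_{k}\one_{\{Q_{k}\text{ live}\}}\right].
\]
Therefore
\[
\sum_{k\leq T}\E\left[X_{k}\one_{\{Q_{k}\text{ not live}\}}\right]\leq\exp(T/N)\,\E X_{0}\leq\exp(T/N+1+r-\bar x).
\]
If $x_{k}\leq1$ for some $k\leq T$, then $Q_{\mathcal{T}}$ is not live. In that case $c_{\mathcal{T}}\leq2$, and so $W_{\mathcal{T}}\leq\exp(2)X_{\mathcal{T}}$. The result follows from (\ref{eq:loss}) by letting $N\to+\infty$.
\end{proof}

\begin{remark}
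On the same example, Rule T does minimize $F$ at fine scales whenever $\sigma_{k}\to0$ and $\sum_{k}\sigma_{k}=+\infty$. This follows from Theorem \ref{thm:main}(a), since $F(x)\to0$ as $F'(x)\to0$. The price of Rule T is that it needs an upper bound $G$ on the slope of the ripple.
\end{remark}

\section{Conclusion}

For the purpose of finding critical points, a non-summable slack only weakens the known guarantees. We have shown that, on rippled landscapes, it is exactly what global minimization requires. The slack keeps the steps longer than the ripple, and the gradient of the ripple then behaves as random noise. For the Metropolis-based rule of \cite{GS} this gives the threshold $\theta=1$, with dimension-independent iteration bounds on one side and failure on the other. It remains open to determine the true relation between $\eps$ and the attainable accuracy, and to extend the analysis to quasi-Newton directions and to the max-type rules of \cite{AG,GLL}.

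\end{document}
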